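\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\St}{\operatorname{St}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\He}{\operatorname{He}}

\begin{document}
\title[The information exponent in finite rank]{The information exponent in finite rank: online stochastic gradient descent on arbitrary analytic population losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study online stochastic gradient descent (SGD) from a random start for high-dimensional inference tasks whose population loss is an analytic function $\phi$ of finitely many correlations. In rank one, Ben Arous, Gheissari and Jagannath showed that the sample complexity is set by the order of vanishing of $\phi$, its information exponent.

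We extend this classification to every finite rank, with no genericity assumption on $\phi$. The right exponent is the rational number $\kappa$ for which the minimum of $\phi$ on a ball of radius $s$ has order $-s^\kappa$. Up to logarithms, $N^{\max(\kappa-1,1)}$ samples suffice in dimension $N$ for one of polynomially many random starts to recover. For $\kappa\ge2$, fewer samples leave all of these runs at the equator. The threshold does not depend on the law of the noise, and it can be a fractional power of $N$ even for one ReLU neuron.

The main tool is a deterministic inequality showing that SGD never climbs a polynomial loss by more than its step size, up to logarithms. It also shows that, in fixed dimension, SGD approaches the critical values of every polynomial at the rate known for convex losses.
\end{abstract}
\maketitle

\section{Introduction}

Online stochastic gradient descent (SGD) reads each sample once, so its running time is also its sample complexity. In high dimensions, a random start is nearly orthogonal to the unknown parameter, and it often lies next to a degenerate critical point of the population loss. Most of the data is then spent in a search phase, before the descent begins.

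Ben Arous, Gheissari and Jagannath \cite{BGJ} determined the length of this phase when the unknown is one unit vector in $\R^N$. If the population loss vanishes to order $k$ at the equator, then SGD needs $N^{\max(k-1,1)}$ samples, up to logarithms. They called $k$ the information exponent, and expected their classification to bear on finite rank estimation as well.

Finite rank problems have since received much attention. Thresholds are known for structured families, such as sums of Hermite monomials \cite{ABM}, orthogonal multi-index models \cite{RL} and multi-spiked tensors \cite{BGP}. Gradient flow for multi-index models with a learned link function is analyzed in \cite{BBP}. Barzilai and Shamir \cite{BS} prove lower bounds for unconstrained SGD on a broad class of predictors, in terms of the size of the population gradient. To our knowledge, no threshold is known for a general population loss, even in rank two.

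The difficulty is that a homogeneous polynomial in several variables can be non-negative without being definite. If the leading Taylor term of the loss is of this kind, the directions of descent form thin curved valleys, which may branch and touch one another. The walls of a valley are much steeper than its floor. The noise of SGD is neither isotropic nor constant, and such noise can be rectified by walls into a drift, as in a Brownian ratchet. This raises two questions.
\begin{enumerate}
\item Is there one exponent that gives the threshold of every finite rank problem?
\item Can it be read from the population loss, or does it depend on the noise?
\end{enumerate}

We show that there is such an exponent, and that it depends only on the population loss (Theorems \ref{thm:upper} and \ref{thm:lower}). It is a rational number, and it can exceed both the order of vanishing and the degree of the loss. The proof rests on a general fact about SGD in fixed dimension: a polynomial cannot act as a ratchet (Theorem \ref{thm:poly}).

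\subsection{Finite rank problems: weak and strong recovery}
Fix $r,p\ge1$ and let $\St(N,p)$ be the set of $N\times p$ matrices with orthonormal columns. The unknown is $\Theta\in\St(N,r)$, and the algorithm works with $X\in\St(N,p)$. We are given $M=\alpha N$ i.i.d.\ samples $Y^t$ and a loss $\cL(X;Y)$ whose mean has the form
\[
\Phi(X)=\E\cL(X;Y)=\phi(m(X)),\qquad m(X)=\Theta^TX\in\R^{r\times p}\cong\R^d,\qquad d=rp .
\]
Here $\phi$ does not depend on $N$, is analytic on a neighborhood of $\{\|m\|_{\rm op}\le1\}$, and is normalized by $\phi(0)=0$. We write $|\cdot|$ for the Euclidean and Frobenius norms. The case $r=p=1$ is that of \cite{BGJ}. \emph{Weak recovery} means that $|m|$ is bounded away from zero. \emph{Strong recovery} means that $\Phi$ tends to its minimum.

\subsection{Algorithm and assumptions}
Let $\eta=\delta/N$ be the step size. Online SGD is the iteration
\begin{equation}\label{eq:sgd}
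g_t=\nabla\cL(X_t;Y^t),\qquad \tilde X_t=X_t-\eta g_t,\qquad X_{t+1}=\tilde X_t(\tilde X_t^T\tilde X_t)^{-1/2},
\end{equation}
where $\nabla$ is the gradient on $\St(N,p)\subset\R^{N\times p}$. Write $m_t=m(X_t)$, and let $\mu_N$ be the uniform measure on $\St(N,p)$. A direct computation gives
\begin{equation}\label{eq:Pi}
\Theta^T\nabla\Phi=\Pi(m)\nabla\phi,\qquad |\nabla\Phi|^2=\nabla\phi\cdot\Pi(m)\nabla\phi,\qquad \Pi(m)u=u-\tfrac12m(m^Tu+u^Tm).
\end{equation}
The operator $\Pi(m)$ is symmetric, and $\|\Pi(m)-I\|\le|m|^2$. By \eqref{eq:Pi}, the critical values of $\Phi$ are the same for all $N\ge r+p$. By analyticity they are finite in number. Let $\phi_1$ be the largest negative one, if there is one.

We say that \textbf{Assumption A} holds if $\phi_1=\min\Phi$. We say that \textbf{Assumption B} holds if $\E\nabla\cL=\nabla\Phi$ and, for some $C_1$ and all $N$, $X$ and $j\ge2$,
\[
\|\Theta^T\nabla\cL(X;Y)\|_{L^j}\le(C_1j)^{C_1},\qquad \|\nabla\cL(X;Y)\|_{L^j}\le(C_1j)^{C_1}\sqrt N .
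\]
This is the scaling of \cite{BGJ}, with stronger tails. It puts no other condition on the covariance of the noise, or on its dependence on $X$. We call the noise \emph{non-degenerate} if $\E[\nabla\cL^T\nabla\cL]\succeq cNI$ for some $c>0$, all $X$ and all large $N$.

Throughout, $\alpha$ grows at most polynomially in $N$. An event holds \emph{with overwhelming probability} if it fails with probability $N^{-\omega(1)}$.

\subsection{Main results}
The function $s\mapsto\min_{|m|\le s}\phi(m)$ is subanalytic, so near zero it vanishes or has a Puiseux expansion \cite{BM}. The following definition therefore applies to every $\phi$.

\begin{defn}
The population loss has \textbf{information exponent} $\kappa\in\mathbb Q\cap[1,\infty)$ if, for some $c>0$,
\[
\min_{|m|\le s}\phi(m)=-(c+o(1))s^{\kappa}\qquad\text{as }s\to0 .
\]
We set $\kappa=\infty$ if $0$ is a local minimum of $\phi$.
\end{defn}

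If $k$ is the order of vanishing of $\phi$ at $0$, then $\kappa\ge k$. In rank one, $\kappa=k$ whenever $\kappa$ is finite. Let
\[
\alpha_c=N^{\max(\kappa-2,0)},\qquad
E_N=\Big\{X:\ |m(X)|\le2N^{-1/2},\ \ \Phi(X)\le\tfrac12\min_{|m|\le N^{-1/2}}\phi(m)\Big\}.
\]
Our first result gives recovery once $\alpha$ exceeds $\alpha_c$ by a power of $\log N$.

\begin{thm}\label{thm:upper}
Suppose that Assumption B holds and that $\kappa<\infty$. There are $c,C>0$ such that $\mu_N(E_N)\ge cN^{-d(\kappa-k)/2}$ for large $N$, and the following holds. If
\[
\delta\le\alpha_c^{-1/2}(\log N)^{-C}\qquad\text{and}\qquad\alpha\delta\ge\alpha_c^{1/2}(\log N)^{C},
\]
then for every $\zeta>0$, with overwhelming probability uniformly over $X_0\in E_N$,
\[
\Phi(X_M)\le\phi_1+\zeta .
\]
In particular SGD recovers weakly, and under Assumption A it recovers strongly.
\end{thm}

Our second result is the matching lower bound.

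\begin{thm}\label{thm:lower}
Suppose that Assumption B holds and that the information exponent is at least $\kappa\in[2,\infty)$. There is $C>0$ such that the following holds. Let $\alpha\le N^{\kappa-2}(\log N)^{-C}$ and $\delta\le1$. Suppose that $\alpha\delta^2\le1$ or that the noise is non-degenerate. If $X_0\sim\mu_N$, then with overwhelming probability
\[
\max_{t\le M}|m_t|\le(\log N)^CN^{-1/2}.
\]
\end{thm}

Now run polynomially many independent starts on the same stream of samples. Above $\alpha_c$, one of them recovers, provided that there are enough of them. Below $\alpha_c$, none leaves the equator. When $\kappa=k$, a single start succeeds with probability bounded away from zero.

Our third result is deterministic and concerns fixed dimension. Let $B$ be the closed unit ball of $\R^d$.

\begin{thm}\label{thm:poly}
For every polynomial $f$ on $\R^d$ there is $C>0$ with the following property. Let $1\le L\le1/\eta$, and let $x_0,\dots,x_n\in B$ satisfy
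\[
x_{t+1}=x_t-\eta(\nabla f(x_t)+\xi_t),\qquad\Big|\sum_{s\le u<t}\xi_u\Big|^2\le L(t-s)\quad\text{for all }s<t .
\]
Put $K=(2+\log(n/\eta))^C$, and let $\mathcal C$ be the set of values of $f$ at its critical points in $B$.
\begin{enumerate}
\item[(a)] For all $s<t$,
\[
f(x_t)-f(x_s)+\frac{|x_t-x_s|^2}{2\eta(t-s)}\le KL\eta .
\]
\item[(b)] If $KL\eta\le e\le1$, then $\dist(f(x_t),\mathcal C)\ge e$ for at most $K/(\eta e)$ times $t$.
\end{enumerate}
\end{thm}

For bounded martingale noise, one can take $L=O(\log n)$ with high probability. If $\mathcal C=\{\min_Bf\}$ and $\eta=n^{-1/2}$, then (a) and (b) give
\[
f(x_n)-\min_Bf\le n^{-1/2}(\log n)^{O(1)},
\]
which is the classical rate for convex losses. Analyses based on the \L ojasiewicz inequality $|\nabla f|\ge c(f-\min f)^\vartheta$ give the rate $n^{-1/(4\vartheta-1)}$ \cite{FDD,FEHK}. That rate is slower when $\vartheta>3/4$, and it tends to $n^{-1/3}$ as the minimum degenerates.

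\subsection{Discussion of the main results}
At a random start, $|m|$ has order $s=N^{-1/2}$. The deepest valley at this radius has depth $s^\kappa$, and gradient flow needs time $s^{2-\kappa}$ to follow it outward. If the step size acts as a temperature, then SGD feels the valley only when $\eta\ll s^\kappa$. It then needs $s^{2-\kappa}/\eta\gg N^{\kappa-1}$ steps.

The work is to show that $\eta$ does act as a temperature. The usual descent lemma, and the ``improve or localize'' bound of \cite{JNGKJ}, have an error of order $\eta^2(t-s)$ in place of the right side of Theorem \ref{thm:poly}(a). That error accumulates over time. It would force $\eta\ll s^{2\kappa-2}$, and hence $N^{3\kappa/2-2}$ samples. Nor is there a Gibbs measure to appeal to, since the dynamics is not reversible.

We instead test the iteration against Lipschitz vector fields that carry level sets of $f$ to level sets. Such fields do not see the force of the walls. They are supplied by Mostowski's Lipschitz stratifications \cite{Mos,Par}. We color the space with polylogarithmically many colors, so that the chord between two points of one color is nearly the value of such a field. The energy identity of gradient flow then holds approximately between two visits to one color, and a pigeonhole argument does the rest.

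Stratifications have been used before in optimization. Davis, Drusvyatskiy, Kakade and Lee \cite{DDKL} use Whitney stratifications to prove asymptotic convergence of the stochastic subgradient method. Lai and Song \cite{LS} use Lipschitz stratifications to bound the diameter of deterministic subgradient sequences. Our control of $|m_t|$ is a noisy counterpart of the radial estimates of Kurdyka, Mostowski and Parusi\'nski \cite{KMP}.

\begin{rem}
The results have four limitations. The powers of $\log N$ are not explicit, so the cases $\kappa=1$ and $\kappa=2$ are not separated. When $\kappa>k$, we prove only an inverse polynomial chance of success for each start. We do not analyze the passage through lower saddles when Assumption A fails. Finally, the threshold concerns SGD on the given loss, and other algorithms can use fewer samples \cite{DPLB}.
\end{rem}

\section{Applications to some finite rank inference problems}

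\subsection{Multi-index regression}
Let $a\sim\mathcal N(0,I_N)$ and $y=F(\Theta^Ta)+\epsilon$, where $F$ is a polynomial and $\epsilon$ is an independent standard Gaussian. Take $\cL=(y-\psi(X^Ta))^2$, where $\psi$ is locally Lipschitz with a gradient of polynomial growth. Then $\phi$ is a polynomial and Assumption B holds. For $p=1$ and non-constant $\psi$, the noise is non-degenerate. In that case, if $F=\sum_\nu c_\nu\He_\nu$ in the Hermite basis, Gaussian integration by parts gives, up to an additive constant,
\[
\phi(m)=-2\sum_{\nu\ne0}c_\nu u_{|\nu|}m^\nu,\qquad u_j=\E[\psi(z)\He_j(z)],\quad z\sim\mathcal N(0,1).
\]
For the ReLU, $(u_2,u_4,u_6)=(2\pi)^{-1/2}(1,-1,3)$. Two examples in rank two show what is new.
\begin{itemize}
\item For $F=-\He_2(z_1)+z_1\He_3(z_2)$, the loss is a positive multiple of $m_1^2+m_1m_2^3$. It has order $2$ and degree $4$, but $\kappa=6$. The threshold is $N^5$ samples.
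\item For $F=\He_4(z_1)+z_1\He_5(z_2)$, the loss is a positive multiple of $m_1^4-3m_1m_2^5$. Minimizing over $m_1$ gives $\kappa=20/3$. The threshold is $N^{17/3}$ samples.
\end{itemize}

\subsection{Spiked tensor models}
Let $Y=\sum_{i\le r}\lambda_i\theta_i^{\otimes k}+J$, where $\lambda_i>0$, $k\ge2$ and $J$ is a standard Gaussian tensor. Take $p=r$ and $\cL=-\sum_j\lambda_j\langle Y,x_j^{\otimes k}\rangle$. Then $\phi=-\sum_{i,j}\lambda_i\lambda_jm_{ij}^k$ and $\kappa=k$. We recover the threshold $N^{k-1}$ for leaving the equator, in agreement with \cite{BGP}.

\section{Vector fields adapted to the level sets of a polynomial}\label{sec:geom}

In Sections \ref{sec:geom} and \ref{sec:energy}, $f$ is a fixed polynomial on $\R^d$, and the constants $c,C$ may depend on it. We use freely the Tarski--Seidenberg theorem, semialgebraic choice, curve selection and Puiseux expansions \cite{BCR}.

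For $\lambda=(\lambda_1,\lambda_2)\in(0,\infty)^2$, consider the rescaled complex graph
\[
Z_\lambda=\{P\in\mathbb C^{d+1}:\ |P|\le8,\ F_\lambda(P)=0\},\qquad F_\lambda(y,y_0)=f(\lambda_1y)/\lambda_2-y_0 .
\]
We view it as a subset of $\R^q$, where $q=2d+2$. If $|x|\le\lambda_1$ and $|f(x)|\le\lambda_2$, it contains the point $P_\lambda(x)=(x/\lambda_1,f(x)/\lambda_2)$. We need three published results. In each, the constant is uniform over the family.

\begin{enumerate}
\item[(F1)] \emph{Lipschitz stratification} (\cite{Mos,Par}; for families, \cite{NV,HY}). Let $Z$ range over a semialgebraic family of compact subsets of a ball in $\R^q$. There are closed sets $\emptyset=Z^{-1}\subset Z^0\subset\dots\subset Z^q=Z$, forming semialgebraic families, such that each stratum $Z^j\setminus Z^{j-1}$ is empty or a $j$-dimensional $C^1$ manifold, and the following holds. For $Q\in Z^j\setminus Z^{j-1}$, let $T_Q$ be the tangent space of the stratum and let $\Delta(Q)=\min(1,\dist(Q,Z^{j-1}))$. Every $U\in T_Q$ is the value at $Q$ of a vector field on $Z$ that is tangent to all strata and has Lipschitz constant at most $C|U|/\Delta(Q)$.
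\item[(F2)] \emph{Quasi-convex decomposition} \cite{KP}. Each member of a semialgebraic family is a union of at most $C$ sets, taken from another such family, in each of which any two points $Q,Q'$ are joined by a curve of length at most $C|Q-Q'|$.
\item[(F3)] \emph{Sign conditions} \cite{BPR}. Any $j$ members of a semialgebraic family of subsets of $\R^d$ generate a Boolean algebra with at most $(Cj)^d$ atoms.
\end{enumerate}
Fix the stratifications given by (F1) for the family $(Z_\lambda)$.

\begin{defn}
A vector $W$ is \emph{$(a,b)$-tangent} at $P\in Z_\lambda$ if there are $Q\in Z_\lambda$ and $U\in T_Q$ with
\[
\frac{|U|}{\Delta(Q)}\le a\qquad\text{and}\qquad|U-W|+\frac{|U|}{\Delta(Q)}|P-Q|\le b .
\]
\end{defn}

This condition is semialgebraic in $(\lambda,P,W,a,b)$, and it is preserved when $W,a,b$ are multiplied by one positive number. It certifies the existence of a field that nearly permutes the level sets of $f$.

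\begin{lem}\label{lem:field}
Let $|x|\le\lambda_1$ and $|f(x)|\le\lambda_2$. Suppose that the real vector $(u/\lambda_1,u_0/\lambda_2)$ is $(a,b)$-tangent at $P_\lambda(x)$. Then there is a field $v$ on $\{|y|\le3\lambda_1\}$ with $\Lip(v)\le Ca$, $|v(x)-u|\le Cb\lambda_1$ and
\[
|v(y)\cdot\nabla f(y)-u_0|\le C\Big(b\lambda_2+a|f(y)-f(x)|+a\frac{\lambda_2}{\lambda_1}|y-x|\Big).
\]
\end{lem}

\begin{proof}
Extend $U$ to $Z_\lambda$ by (F1), and then to $\mathbb C^{d+1}$ by Kirszbraun's theorem. The resulting field $V$ is $Ca$-Lipschitz and bounded by $Ca$ on $\{|P|\le8\}$. Its value at $P_\lambda(x)$ is within $Cb$ of $(u/\lambda_1,u_0/\lambda_2)$, and $dF_\lambda\,V=0$ on $Z_\lambda$. By Lemma \ref{lem:log}, $|dF_\lambda\,V|\le Ca|F_\lambda|$ on $\{|P|\le4\}$.

Since $F_\lambda$ has real coefficients, the same bounds hold at real points for $\operatorname{Re}V=(V',V_0)$. Evaluate this field at $(y/\lambda_1,f(x)/\lambda_2)$ and put $v(y)=\lambda_1V'$. Then
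\[
|v(y)\cdot\nabla f(y)-\lambda_2V_0|\le Ca|f(y)-f(x)|,\qquad|\lambda_2V_0-u_0|\le Cb\lambda_2+Ca\lambda_2|y-x|/\lambda_1 .\qedhere
\]
\end{proof}

\subsection{Tangent chords}
The next lemma covers $Z_\lambda$ by few sets, all of whose chords are tangent.

\begin{lem}\label{lem:cover}
Let $\eps,\omega\in(0,1/4)$. Every $Z_\lambda$ is covered by at most $(\log(1/\omega)/\eps)^C$ sets of diameter at most $\eps$ such that, for $P,P'$ in one set, $W=P'-P$ is $(\eps,\eps(|W|+\omega))$-tangent at $P$. The sets belong to one semialgebraic family, independent of $\lambda,\eps,\omega$.
\end{lem}

\begin{proof}
It suffices to prove this with $C\eps$ in place of $\eps$ in the conclusion. We may also assume that $\omega\le\eps^{q+2}/2$.

Cover each Grassmannian by $\eps^{-C}$ balls of radius $\eps$, and apply (F2) to the part of each stratum whose tangent spaces lie in one ball. This covers $Z_\lambda$ by $\eps^{-C}$ \emph{flat pieces}. Integrating along the curve of (F2) gives
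\begin{equation}\label{eq:flat}
\dist(Q'-Q,T_Q)\le C\eps|Q'-Q|\qquad\text{for $Q,Q'$ in one flat piece.}
\end{equation}
Working on dyadic annuli, also cover $\{|u|\le16\}\subset\R^q$ by $(\log(1/\omega)/\eps)^C$ \emph{small balls}, such that $|u-u'|\le\eps^{q+2}|u|+\eps\omega$ for $u,u'$ in one small ball.

For each nonempty $Z^j$, choose semialgebraically a point $Q_j(P)\in Z^j$ nearest to $P$. A set of our cover is obtained by prescribing a ball of diameter $\eps^{q+2}/2$ containing $P$ and, for each $j$, a flat piece containing $Q_j(P)$ and a small ball containing $P-Q_j(P)$.

Let $P,P'$ lie in one such set, and put $R=|W|+\omega\le\eps^{q+2}$. Let $j\ge0$ be the least index with $\dist(P,Z^j)\le R\eps^{j-q-1}$. It exists because $Z^q=Z_\lambda$. Put $Q=Q_j(P)$ and $Q'=Q_j(P')$. By minimality, $Q\notin Z^{j-1}$ and $\Delta(Q)\ge\frac12R\eps^{j-q-2}$. Since $P-Q$ and $P'-Q'$ lie in one small ball, $|Q'-Q-W|\le2\eps R$. By \eqref{eq:flat}, the projection $U$ of $W$ onto $T_Q$ satisfies $|U-W|\le C\eps R$. Finally $|U|/\Delta(Q)\le2\eps^{q+2-j}\le\eps$, and $|U||P-Q|/\Delta(Q)\le2\eps R$.
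\end{proof}

\subsection{Radial and vertical fields}
We need two particular fields. The first replaces Euler's identity for homogeneous functions, and the second measures descent. Write $\|v\|=\sup|v|+\Lip(v)$.

\begin{lem}\label{lem:radial}
\emph{(a)} Suppose that $f(0)=0$ and $f\ge-C|x|^\kappa$ near $0$, where $\kappa\ge1$. There is $A\ge1$ such that the following holds for $\eps\in(0,1/4)$, $a=\eps^{-A}$ and $0<|x|\le1/a$. There are $\beta\in[1,a]$, with $\beta\ge\kappa$ if $f(x)<0$, and a field $v$ on $\{|y|\le2|x|\}$ such that $\|v\|\le a$, $|v(x)-x|\le\eps|x|$ and
\[
|v(y)\cdot\nabla f(y)-\beta f(x)|\le\eps|f(x)|+a|f(y)-f(x)|+a|f(x)|\,|y-x|/|x| .
\]
\emph{(b)} Let $x\in B$ and $b=\min(1,\dist(f(x),\mathcal C))>0$. There is a field $v$ on $B$ with $\|v\|\le C$ and
\[
|v(y)\cdot\nabla f(y)-b|\le b/4+C|f(y)-f(x)|+Cb|y-x| .
\]
\end{lem}

\begin{proof}
(a) We may assume that $f\not\equiv0$. Fix $\eps$. Call a point $x$ with $f(x)\ne0$ \emph{$a$-good} if there are $\lambda_1\in[|x|,2|x|]$, $\lambda_2\in[|f(x)|,a|f(x)|]$ and $\beta$ as in the statement such that
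\begin{equation}\label{eq:good}
(x/\lambda_1,\ \beta f(x)/\lambda_2)\quad\text{is}\quad(a,\ \eps|f(x)|/\lambda_2)\text{-tangent at }P_\lambda(x).
\end{equation}
We claim that, for some $a$, all $x$ with $|x|\le1/a$ and $f(x)\neq0$ are $a$-good.

If not, curve selection gives a semialgebraic arc $\chi$ with $|\chi(s)|=s$ and $f(\chi(s))\ne0$ such that $\chi(s)$ is not $a(s)$-good, where $a(s)\to\infty$ as $s\to0$. We have $\chi(s)=su+o(s)$ and $f(\chi(s))=(c_0+o(1))s^\beta$ with $c_0\ne0$. Here $\beta\ge1$, and $\beta\ge\kappa$ if $c_0<0$. Put $\lambda_2=2|c_0|\lambda_1^\beta$. As $\lambda_1\to0$,
\[
P(t):=P_\lambda(\chi(t\lambda_1))\to(tu,\pm t^\beta/2)\qquad\text{uniformly in }t\in[\tfrac12,1].
\]
Apply Lemma \ref{lem:cover} with a small parameter $\eps_1$. Choose $\omega$ so small that its bound $\nu$ on the number of sets satisfies $\omega\nu\le1$. Among $\nu+1$ equally spaced values in $[\frac12,1]$, two values $t<t'$ give points of one set. Then $\omega/2\le1/(2\nu)\le t'-t\le\eps_1$.

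For small $\lambda_1$, the vector $t(P(t')-P(t))/(t'-t)$ is therefore $(2\nu,C_\beta\eps_1)$-tangent at $P(t)$. It lies within $C_\beta\eps_1$ of the vector in \eqref{eq:good} for $x=\chi(t\lambda_1)$. Also $|f(x)|/\lambda_2\ge2^{-\beta-2}$. If $\eps_1$ is small in terms of $\eps$ and $\beta$, then $x$ is $a_0$-good with $a_0$ independent of $\lambda_1$. This contradiction proves the claim.

The infimum of the admissible $a$ is a semialgebraic function of $\eps$, so it is bounded by a power of $1/\eps$. Lemma \ref{lem:field} now gives the field, on $\{|y|\le3|x|\}$, after decreasing $\eps$ by a constant factor and increasing $A$. Points with $f(x)=0$ are limits of points with $f(x)\ne0$, and are covered by the Arzel\`a--Ascoli theorem.

(b) If $b$ is bounded below, take the constant field $b\nabla f(x)/|\nabla f(x)|^2$. Since $\mathcal C$ is finite, we may otherwise assume that $b=|f(x)|$ is small. Call $x$ $a$-good if $(0,1)$ is $(a,\eps)$-tangent at $P_\lambda(x)$ for $\lambda_1=1$ and some $\lambda_2\in[b,2b]$.

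If no single $a$ works for all small $b$, there is a semialgebraic arc $\chi$ in $B$, with $|f(\chi(s))|=s$, such that $\chi(s)$ is not $a(s)$-good and $a(s)\to\infty$. This arc has a limit $x_*$. Thus $P_\lambda(\chi(t\lambda_2))\to(x_*,\pm t)$ as $\lambda_2\to0$, and the pigeonhole argument above gives a contradiction. Take $\eps$ to be a small constant, and multiply the field of Lemma \ref{lem:field} by $b/\lambda_2$.
\end{proof}

\section{An energy inequality for SGD on polynomials}\label{sec:energy}

Let $0<\eta\le\sigma\le1$ and $0<\eps\le1/4$. A \emph{trajectory at temperature $\sigma$} is a sequence $x_0,\dots,x_n\in B$ such that, for all $s<t$,
\begin{equation}\label{eq:traj}
x_{t+1}=x_t-\eta G_t^{-1}\nabla f(x_t)+w_{t+1}-w_t,\qquad|w_t-w_s|^2\le\sigma\eta(t-s),
\end{equation}
where the $G_t$ are symmetric, $\|G_t-I\|\le\eps$ and $\|G_t-G_s\|\le|x_t-x_s|$. Fix any $\ell\ge2+\log(n/\eta)$.

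\begin{prop}\label{prop:energy}
Let $K_\eps=(\ell/\eps)^C$. For all $s<t$,
\[
f(x_t)-f(x_s)+(1-2\eps)\frac{|x_t-x_s|^2}{\eta(t-s)}\le K_\eps\sigma .
\]
\end{prop}

For an interval $J=[s,t]$, let $\tau=\eta(t-s)$ be its duration, and let $\Delta x,\Delta w,\Delta f$ be the increments over it. Let $h(J)$ be the oscillation of $f(x_u)$ over $J$, and put
\[
\Lambda(J)=\max_{s\le u<u'\le t}\frac{|x_{u'}-x_u|^2}{\eta(u'-u)},\qquad E(J)=\Lambda(J)+h(J)+\sigma .
\]
Since $|\Delta x|\le\min(2,C\tau+\sqrt{\sigma\tau})$, we have $\eta\le E(J)\le C$. For a single step,
\begin{equation}\label{eq:step}
|x_{u+1}-x_u|\le C\sqrt{\sigma\eta},\qquad|f(x_{u+1})-f(x_u)|\le C\sigma .
\end{equation}

\subsection{Testing against a Lipschitz field}
The following is the dyadic estimate of Young \cite{You} at its critical exponent, where it costs one logarithm.

\begin{lem}\label{lem:test}
If $\|v\|\le a$ on the points visited during $J=[s,t]$, then
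\[
\Big|G_sv(x_s)\cdot(\Delta x-\Delta w)+\eta\sum_{u=s}^{t-1}v(x_u)\cdot\nabla f(x_u)\Big|\le Ca\ell E(J)\tau .
\]
Also $|\sum_{u=s}^{t-1}(x_u-x_s)\cdot(w_{u+1}-w_u)|\le C\ell E(J)\tau$.
\end{lem}

\begin{proof}
Put $y_u=G_uv(x_u)$ and $z_u=x_u-w_u$. By \eqref{eq:traj}, the first quantity is $|\Xi(s,t)|$, where
\[
\Xi(s,t)=\sum_{u=s}^{t-1}(y_u-y_s)\cdot(z_{u+1}-z_u).
\]
For $s<u<t$ we have $\Xi(s,t)=\Xi(s,u)+\Xi(u,t)+(y_u-y_s)\cdot(z_t-z_u)$. The last term is at most $CaE(J)\eta(t-s)$ in absolute value. Bisect repeatedly. Each generation contributes at most $CaE(J)\tau$, and $\Xi$ vanishes on single steps, which are reached after $C\ell$ generations. For the second bound, take $y=x$ and $z=w$.
\end{proof}

\subsection{Returns to a color}

\begin{lem}\label{lem:color}
For $\eps_1\in(0,1/4)$, the ball $B$ can be colored with at most $(\ell/\eps_1)^C$ colors so that, whenever $x_s$ and $x_t$ have the same color,
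\begin{equation}\label{eq:color}
\Delta f+(1-\eps)|\Delta x|^2/\tau\le\eps_1E(J)+C\sigma/\eps_1 .
\end{equation}
\end{lem}

\begin{proof}
Let $\omega=c\eta$ and $\eps_2=c\eps_1/\ell$ for a small constant $c$. Consider the $O(\ell^2)$ pairs $\lambda$ of powers of two in $[\eta/\omega,C/\omega]$. For each pair, pull back to $B$, by $P_\lambda$, the cover of Lemma \ref{lem:cover} with parameters $\eps_2,\omega$. Add a cover of $B$ by balls of diameter $\eps_2$. The colors are the atoms generated by all these sets, and (F3) bounds their number.

Write $E=E(J)$ and $R=\min(1,\sqrt{E\tau})\ge\eta$. During $J$, the trajectory stays within $2R$ of $x_s$. Choose $\lambda_1\asymp R/\omega$ and $\lambda_2\asymp E/\omega$ from our list. The chord $P_\lambda(x_t)-P_\lambda(x_s)$ has length at most $C\omega$, so it is $(\eps_2,C\eps_2\omega)$-tangent. Lemma \ref{lem:field} gives a field with
\[
\Lip(v)\le C\eps_2,\qquad|v(x_s)-\Delta x|\le C\eps_2R,\qquad|v(x_u)\cdot\nabla f(x_u)-\Delta f|\le C\eps_2E\quad(u\in J).
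\]
As $|\Delta x|\le\eps_2$, we have $\|v\|\le C\eps_2$ on $B$. Lemma \ref{lem:test} now gives
\[
|G_s\Delta x\cdot(\Delta x-\Delta w)+\tau\Delta f|\le C\eps_2\ell E\tau .
\]
It remains to note that $|\Delta x||\Delta w|\le\tau\sqrt{E\sigma}\le\tau(c\eps_1E+C\sigma/\eps_1)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:energy}}
We use one device twice. Take a coloring with $\nu$ colors, and let $\nu<2^i\le2\nu$. Build a binary tree of intervals of depth $i$, in which each interval contains its two disjoint children. Pick one time in each leaf. Two of these times have the same color, and they lie in different children of some interval $J$. We write $J'$ for the interval between them.

\smallskip\noindent\emph{Step 1: for every interval $I$, $\Lambda(I)\le K'(h(I)+\sigma)$ with $K'=\ell^C$.}
Use the coloring with $\eps_1=1/64$. Suppose that $\Lambda(I)>C_*16^i(h(I)+\sigma)$ for a large constant $C_*$.

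Call $J$ \emph{tight} if $|\Delta x|^2=\Lambda(J)\tau$. Every interval contains a tight one with the same value of $\Lambda$. Let $J=[s,t]$ be tight, with $\Lambda(J)\ge C_*\sigma$, and put $R=|\Delta x|$. By \eqref{eq:step}, single steps have length at most $R/8$. Let $s'$ be the first time in $J$ with $|x_u-x_s|\ge R/4$, and let $t'$ be the last with $|x_u-x_t|\ge R/4$. Positions during $[s,s']$ are at distance at least $R/4$ from positions during $[t',t]$. Each of these intervals contains a tight one with $\Lambda\ge\Lambda(J)/16$. We take these as the children of $J$, and we root the tree at a tight subinterval of $I$ with $\Lambda=\Lambda(I)$.

On $J'$ we then have $|\Delta x|^2/\tau\ge\Lambda(J)/16$ and $E(J')\le\Lambda(J)+h(I)+\sigma$. So \eqref{eq:color} gives $\Lambda(J)\le C(h(I)+\sigma)$. This contradicts $\Lambda(J)\ge16^{-i}\Lambda(I)$.

\smallskip\noindent\emph{Step 2: conclusion.}
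Fix an interval $I$, and let $z=\Delta x/\tau$ be the mean velocity on it. With $\theta=1-2\eps$, put
\[
\Gamma(u)=f(x_u)+2\theta z\cdot x_u-\theta|z|^2\eta u .
\]
The increment $H$ of $\Gamma$ over $I$ is the quantity to be bounded. Use the coloring with $\eps_1=c\eps/K'^2$, and suppose that $H>C_*4^i\sigma/\eps_1$.

Call $J=[s,t]$ a \emph{climb} if $\Gamma$ attains its minimum over $J$ at $s$ and its maximum at $t$. Its height is $H_J=\Gamma(t)-\Gamma(s)$. A subinterval of $I$ with the largest increment is a climb of height at least $H$, and we take it as the root. By \eqref{eq:step} and completing the square, $\Gamma$ rises by at most $C\sigma$ in one step. Given a climb with $H_J\ge C_*\sigma$, let $s'$ be its first time with $\Gamma\ge\Gamma(s)+H_J/4$, and let $t'$ be its last with $\Gamma\le\Gamma(t)-H_J/4$. Then $[s,s']$ and $[t',t]$ are climbs with heights in $[H_J/4,3H_J/8]$. We take them as the children of $J$.

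On $J'$, the increment of $\Gamma$ is at least $H_J/4$, and its oscillation is at most $H_J$. Let $b$ be $|z|^2$ times the duration of $J'$. Then $h(J')\le H_J+b+2\sqrt{b\Lambda(J')}$. With Step 1, this gives
\[
E(J')\le CK'^2(H_J+b+\sigma).
\]
By \eqref{eq:color} and completing the square,
\[
\frac{H_J}4\le\Big(\frac{\theta^2}{1-\eps}-\theta\Big)b+\eps_1E(J')+\frac{C\sigma}{\eps_1}
\le-\frac{\eps b}2+\frac\eps4(H_J+b+\sigma)+\frac{C\sigma}{\eps_1}.
\]
Hence $H_J\le C\sigma/\eps_1$, which contradicts $H_J\ge4^{-i}H$. Since $4^i/\eps_1\le(\ell/\eps)^C$, the proof is complete.\qed

\subsection{Controlling the descent and the radius}
Write $K=K_{1/4}$, and let $\gamma,e>0$. We call $J=[s,t]$ a \emph{$(\gamma,e)$-stretch} if $K\sigma\le\gamma e$ and $f(x_u)>f(x_s)-\gamma e$ for $s\le u<t$. On a stretch, $f$ falls below $f(x_s)$ by at most $\gamma e+C\sigma$. By Proposition \ref{prop:energy}, it rises by at most $K\sigma$, and $\Lambda(J)\le2(h(J)+K\sigma)$. Thus
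\begin{equation}\label{eq:stretch}
E(J)\le C\gamma e,\qquad\max_{u\in J}|x_u-x_s|+|\Delta w|\le C\sqrt{\gamma e\tau}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
The sequence is a trajectory at temperature $\sigma=L\eta$ with $G_t=I$. Take $\ell=2+\log(n/\eta)$. Part (a) is Proposition \ref{prop:energy} with $\eps=1/4$.

For (b), take a large constant $C_*$, and then $\gamma=c/\ell$ with $c$ small. We may assume that $e\ge2K\sigma/\gamma$. Suppose that $b=\min(1,\dist(f(x_s),\mathcal C))\ge e$. Run from $s$ until $f$ has dropped by $\gamma b$, or $\tau\ge C_*\gamma/b$, or time $n$ is reached. This is a $(\gamma,b)$-stretch. By \eqref{eq:stretch}, the field of Lemma \ref{lem:radial}(b) satisfies $v\cdot\nabla f\ge b/2$ along it. Lemma \ref{lem:test} gives
\[
b\tau/2\le C\sqrt{\gamma b\tau}+C\ell\gamma b\tau ,
\]
so $\tau<C_*\gamma/b$. The stretch therefore ends by a drop or at time $n$, and it has at most $C_*\gamma/(\eta e)$ steps.

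Cover the times at which $b\ge e$ greedily by such stretches. By (a), the value of $f$ decreases by at least $\gamma b/2$ from one starting time to the next. The integral of $1/\max(e,\min(1,\dist(y,\mathcal C)))$ over $y\in f(B)$ is at most $C\ell$. So there are at most $C\ell/\gamma$ stretches, and (b) follows.
\end{proof}

\begin{lem}\label{lem:virial}
In the setting of Lemma \ref{lem:radial}(a), let $\eps\le1/\ell$ be sufficiently small, and put $a=\eps^{-A}$ and $\gamma=\eps^2/a$. Let $[s,t]$ be a $(\gamma,e)$-stretch with $0<\varrho:=|x_s|\le1/a$, $|f(x_s)|\le e$ and $e\tau\le3\gamma\varrho^2$. Then
\[
|x_s\cdot(\Delta x-\Delta w)+\beta f(x_s)\tau|\le C\eps\big(e\tau+\varrho\sqrt{\gamma e\tau}\big)
\]
for some $\beta\in[1,a]$, with $\beta\ge\kappa$ if $f(x_s)<0$.
\end{lem}

\begin{proof}
By \eqref{eq:stretch}, the stretch stays within $C\gamma\varrho$ of $x_s$. Along it, the field of Lemma \ref{lem:radial}(a) therefore satisfies $|v\cdot\nabla f-\beta f(x_s)|\le C\eps e$. Also $|G_sv(x_s)-x_s|\le C\eps\varrho$. Apply Lemma \ref{lem:test}, noting that $a\ell\gamma\le\eps$.
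\end{proof}

\section{Leaving the equator}\label{sec:search}

\subsection{The correlations as a trajectory}
Let $\delta\le1$, and let $f$ be the Taylor polynomial of $\phi$ at $0$ of a fixed degree $D\ge2\kappa+6$. Then $f\ge-C|x|^\kappa$ near $0$. Since $g_t$ is tangent to $\St(N,p)$, we have $\tilde X_t^T\tilde X_t=I+\eta^2g_t^Tg_t$. Put
\[
S_t=I-(I+\eta^2g_t^Tg_t)^{-1/2},\qquad\xi_t=\Theta^T(g_t-\nabla\Phi(X_t)).
\]
By \eqref{eq:sgd} and \eqref{eq:Pi}, $m_{t+1}=m_t-\eta\Pi(m_t)\nabla f(m_t)+w_{t+1}-w_t$, where
\begin{equation}\label{eq:w}
w_{t+1}-w_t=-\eta\xi_t-m_tS_t+\eta\Theta^Tg_tS_t-\eta\Pi(m_t)\nabla(\phi-f)(m_t).
\end{equation}
For small $\eps$, the operators $G_t=\Pi(m_t)^{-1}$ satisfy the conditions after \eqref{eq:traj} as long as $|m_t|\le4\eps$.

For a suitable $L=(\log N)^C$, the following holds with overwhelming probability, uniformly in $X_0$. For all $s<t\le M$,
\begin{equation}\label{eq:event}
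|\Theta^Tg_s|\le L,\qquad|g_s|^2\le LN,\qquad\Big|\sum_{s\le u<t}\xi_u\Big|^2\le L(t-s).
\end{equation}
This follows from Assumption B, Burkholder's inequality and Markov's inequality with moments of order $(\log N)^2$, and a union bound. The same argument applies to the martingale differences $b(m_u)\cdot\xi_u$, and to the conditionally centered $|g_ub(m_u)^T|^2/N$, for any deterministic function $b$ bounded by a constant. We include these bounds in \eqref{eq:event} for $b=\nabla\phi$ and for $b(m)=m/|m|$, with $b(0)=0$.

The rest of the proof is deterministic on this event, and $N$ is large. We have
\begin{equation}\label{eq:S}
\tfrac14\eta^2g_t^Tg_t\preceq S_t\preceq\tfrac12\eta^2g_t^Tg_t,\qquad|m_{t+1}-m_t|\le CL\eta .
\end{equation}
Consequently, on an interval where $|m_u|\le4\varrho$ and $\varrho\ge L\eta$,
\begin{equation}\label{eq:wbound}
|\Delta w|\le\sqrt{L\eta\tau}+C(L\delta\varrho+\varrho^D)\tau .
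\end{equation}
In both proofs $M/\eta$ will be polynomial in $N$, so we may take $\ell=(\log N)^2$. We then fix, in this order,
\[
K=K_{1/4},\qquad\eps=(KL\ell)^{-3},\qquad a=\eps^{-A},\qquad\gamma=\eps^2/a .
\]
Each of these lies between two fixed powers of $\log N$.

\subsection{The measure of $E_N$}
Let $s_0=N^{-1/2}$. On $\{|m|\le2s_0\}$ we have $|\nabla\phi|\le Cs_0^{k-1}$. So the conditions defining $E_N$ hold on a ball of radius $cs_0^{\kappa-k+1}$, centered at a minimizer of $\phi$ over $\{|m|\le s_0\}$. Under $\mu_N$, the matrix $m$ has density $c_N\det(I-m^Tm)^{(N-r-p-1)/2}$ with $c_N\asymp N^{d/2}$. On our ball this is at least $cN^{d/2}$, which gives the bound on $\mu_N(E_N)$ in Theorem \ref{thm:upper}.

\subsection{Following the valley}
Let $\varrho_1=\eps^2/(aK_\eps)$, which is at least a fixed negative power of $\log N$.

\begin{prop}\label{prop:search}
Under the hypotheses of Theorem \ref{thm:upper}, there is a time $t\le C\eta^{-1}\alpha_c^{1/2}\log N$ at which $\Phi(X_t)\le-c\varrho_1^\kappa$.
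\end{prop}

\begin{proof}
At a time $s$, write $\varrho=|m_s|$ and $e=-f(m_s)$. Initially $e\ge c_0N^{-\kappa/2}$ and $\varrho^\kappa\le C_0e$, for some constants $c_0,C_0$. We construct successive stretches, at the start of which
\begin{equation}\label{eq:ind}
e\ge c_0N^{-\kappa/2},\qquad\varrho^\kappa\le3C_0e ,
\end{equation}
and we stop once $\varrho>\varrho_1$. Since $e\le C\varrho^\kappa$, \eqref{eq:ind} gives $\varrho\ge cN^{-1/2}$ and $cN^{-1/2}\le\varrho^2/e\le C\alpha_c^{1/2}$.

Run from $s$ until $f$ has dropped by $\gamma e$, or $\tau\ge2\gamma\varrho^2/e$, or $|m|>2\varrho$. Then $\tau\le3\gamma\varrho^2/e$. This interval is a trajectory at temperature $\sigma=\eps^2\gamma e/K_\eps$. Indeed, by \eqref{eq:wbound} it suffices that
\[
4L\eta\le\sigma\qquad\text{and}\qquad(L\delta\varrho^2+\varrho^{D+1})/e\le c\eps K_\eps^{-1/2}.
\]
These follow from \eqref{eq:ind}, from $\varrho\le\varrho_1$ and from the upper bound on $\delta$.

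The interval is thus a $(\gamma,e)$-stretch. By \eqref{eq:stretch}, it does not end by the third rule. Proposition \ref{prop:energy} and \eqref{eq:step} give
\[
|\Delta x|\le(1+C\eps)\sqrt{\gamma e\tau},\qquad|\Delta w|\le\eps\sqrt{\gamma e\tau}.
\]
Inserting these in Lemma \ref{lem:virial} yields $(\kappa-C\eps)e\tau\le(1+C\eps)\varrho\sqrt{\gamma e\tau}$. Hence
\[
\tau\le(1+C\eps)\frac{\gamma\varrho^2}{\kappa^2e},\qquad|\Delta x|\le(1+C\eps)\frac{\gamma\varrho}{\kappa}.
\]
So the stretch ends by a drop. It multiplies $e$ by at least $1+\gamma$, and it increases $\log(\varrho^\kappa/e)$ by at most $C\eps\gamma$.

As $e$ is bounded, there are at most $C\gamma^{-1}\log N$ stretches. The total increase of $\log(\varrho^\kappa/e)$ is at most $C\eps\log N=o(1)$, so \eqref{eq:ind} persists. The total duration is at most $C\alpha_c^{1/2}\log N$. At the end, $\varrho_1<\varrho\le2\varrho_1$ and $\phi\le-e+C\varrho^{D+1}\le-c\varrho_1^\kappa$.
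\end{proof}

\section{The descent phase}

The gradient is now at least a fixed negative power of $\log N$, so the usual descent lemma suffices.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We may assume that $\zeta<|\phi_1|/2$. Let $e_1=c\varrho_1^\kappa$ be as in Proposition \ref{prop:search}, and let
\[
\mathcal R=\{X:\ \phi_1+\zeta/2\le\Phi(X)\le-e_1/2\}.
\]
There is no critical value in $(\phi_1,0)$. The \L ojasiewicz gradient inequality \cite{BM} on the compact manifold $\St(r+p,p)$, together with \eqref{eq:Pi}, therefore gives $|\nabla\Phi|\ge c_\zeta|\Phi|$ on $\mathcal R$, uniformly in $N$. If $X_u\in\mathcal R$ for $s\le u<t$, then Taylor expansion, \eqref{eq:event} and \eqref{eq:S} give
\[
\Phi(X_t)-\Phi(X_s)\le-ce_1^2\tau+\sqrt{L\eta\tau}+CL\delta\tau\le-\tfrac c2e_1^2\tau+N^{-1/2}.
\]
Here we used that $L\delta=o(e_1^2)$. A single step changes $\Phi$ by at most $N^{-1/2}$.

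It follows that, after the time given by Proposition \ref{prop:search}, the process never leaves $\mathcal R$ from the top. It falls below $\mathcal R$ within a further $C/(\eta e_1^2)$ steps. After that, the same bound keeps $\Phi$ below $\phi_1+\zeta$ during each return to $\mathcal R$. Since $\eta M=\alpha\delta\ge\alpha_c^{1/2}(\log N)^C$, all of this happens before time $M$.
\end{proof}

\section{No recovery below the threshold}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We keep the notation of Section \ref{sec:search}. With overwhelming probability, $|m_0|\le N^{-1/2}\log N$. If $\eta<N^{-\kappa-1}$, the conclusion follows from \eqref{eq:S}, so assume otherwise. Let $\sigma=4L\eta$, let $C_*$ be a large constant, and define $\varrho_0$ by
\[
\delta\varrho_0^2=C_*K\sigma/\gamma,\qquad\text{that is,}\qquad N\varrho_0^2=4C_*KL/\gamma .
\]
We show that $|m_t|<3\varrho_0$ for all $t\le M$. If not, there is an interval $I$, of duration $T\le\alpha\delta$, over which $|m|$ passes from at most $\varrho_0$ to at least $3\varrho_0$ while staying in $[\varrho_0/2,4\varrho_0]$.

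\smallskip\noindent\emph{Cutting $I$ into stretches.}
Let
\[
e_0=K\sigma/\gamma-2\min_{|x|\le4\varrho_0}f(x)\le\delta\varrho_0^2/C_*+C\varrho_0^\kappa .
\]
At a time $s\in I$ put $e=f(m_s)+e_0$, so that $\max(|f(m_s)|,K\sigma/\gamma)\le e\le C\varrho_0$. Run until $f$ has dropped by $\gamma e$, or $e\tau\ge\eps\gamma\varrho_0^2$, or $I$ ends. Repeat this to partition $I$.

On each piece, $e\tau\le2\eps\gamma\varrho_0^2$. Also $\varrho_0^D\le\eta$. Therefore
\[
(L\delta\varrho_0+\varrho_0^D)^2\tau\le\frac{CL^2\delta^2\varrho_0^4\eps\gamma^2}{K\sigma}=CC_*^2\eps KL^2\sigma=o(\sigma).
\]
By \eqref{eq:wbound}, each piece is a trajectory at temperature $\sigma$. It is thus a $(\gamma,e)$-stretch to which Lemma \ref{lem:virial} applies.

Let $n_1$ be the number of stretches that end by a drop, and let $n_2$ be the number with $e\tau\ge\eps\gamma\varrho_0^2$. A drop multiplies $e$ by at most $1-\gamma$. By Proposition \ref{prop:energy}, any stretch multiplies it by at most $1+\gamma$. Since $\eta\le e\le1$,
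\begin{equation}\label{eq:count}
n_1\le n_2+C\gamma^{-1}\log N .
\end{equation}

\smallskip\noindent\emph{The change in the radius.}
On one stretch, $-\beta f(m_s)\le-e+e_0+Ca\varrho_0^\kappa$, and
\[
C\eps\varrho_0\sqrt{\gamma e\tau}\le e\tau/4+C'\eps^2\gamma\varrho_0^2 .
\]
We combine Lemma \ref{lem:virial} with \eqref{eq:stretch} and the second bound of Lemma \ref{lem:test}. This gives
\[
\frac{|m_t|^2-|m_s|^2}2\le\sum_{u=s}^{t-1}m_u\cdot(w_{u+1}-w_u)+(e_0+Ca\varrho_0^\kappa)\tau-\frac{e\tau}2+C\eps^2\gamma\varrho_0^2 .
\]
Sum over the stretches. By \eqref{eq:count}, the last two terms contribute at most
\[
-\tfrac12\eps\gamma\varrho_0^2n_2+C\eps^2\gamma\varrho_0^2(n_2+\gamma^{-1}\log N)\le\varrho_0^2 .
\]
Let $c_1$ be a small positive constant if the noise is non-degenerate, and let $c_1=0$ otherwise. By \eqref{eq:S}, $m_u\cdot m_uS_u\ge\eta^2|g_um_u^T|^2/4$. So \eqref{eq:w}, \eqref{eq:event} and the bound $\varrho_0^D\le\eta$ give
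\begin{equation}\label{eq:mart}
\sum_{u}m_u\cdot(w_{u+1}-w_u)\le C\varrho_0\sqrt{\sigma T}+\sigma T-c_1\delta\varrho_0^2T\le\varrho_0^2+C\sigma T-c_1\delta\varrho_0^2T ,
\end{equation}
where the sum is over the steps of $I$. For \eqref{eq:mart} we also include in \eqref{eq:event} the function $b(m)=m/\max(|m|,4\varrho_0)$, which does not change $L$.

Since $|m|^2/2$ increases by at least $4\varrho_0^2$ over $I$, we conclude that
\begin{equation}\label{eq:final}
2\le\big(Ca\varrho_0^{\kappa-2}+C\delta/C_*-c_1\delta\big)T ,
\end{equation}
with $C$ and $c_1$ independent of $C_*$.

\smallskip\noindent\emph{Conclusion.}
Suppose that the noise is non-degenerate, and take $C_*\ge2C/c_1$. Then \eqref{eq:final} forces both $\delta\le C'a\varrho_0^{\kappa-2}$ and $2\le Ca\varrho_0^{\kappa-2}\alpha\delta$. Suppose instead that $\alpha\delta^2\le1$, and take $C_*\ge C$. Then $\delta T\le1$ and $T\le\sqrt\alpha$, so $1\le Ca\varrho_0^{\kappa-2}\sqrt\alpha$. In both cases
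\[
\alpha\ge c\,a^{-2}\varrho_0^{4-2\kappa}\ge N^{\kappa-2}(\log N)^{-C''},
\]
which contradicts the hypothesis on $\alpha$.
\end{proof}

\appendix
\section{A bound on logarithmic derivatives}

Estimates of the following kind, and the choice of a transversal line in the proof, go back to Mostowski and Parusi\'nski \cite{Mos,Par}. We include a proof of the uniform version that we use.

\begin{lem}\label{lem:log}
Let $F$ be a square-free polynomial of degree $D\ge1$ on $\mathbb C^n$. Let $V$ be an $a$-Lipschitz field on $\{|P|\le8\}$, bounded by $a$, with $dF\,V=0$ wherever $F=0$. Then $|dF\,V|\le Ca|F|$ on $\{|P|\le4\}$, where $C=C(n,D)$.
\end{lem}

The polynomials $F_\lambda$ are square-free, since $\partial F_\lambda/\partial y_0=-1$.

\begin{proof}
Fix $P$ with $|P|\le4$ and $F(P)\ne0$, and write $F(P+zu)=\sum_{i\le D}F_i(u)z^i$. For generic $u$, this polynomial in $z$ has $D$ simple roots. Let $H(u)$ be the product of its discriminant and of those $F_i$ that are not identically zero. Let $u_*$ maximize $|H|$ over the unit ball. Since $H$ has bounded degree, it has no zero within some distance $2c$ of $u_*$, where $c=c(n,D)$. On this ball the roots $z_j(u)$ are holomorphic and nonzero.

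Factoring along lines through $u_*$ shows that each $|F_i|$ varies by a bounded factor on $\{|u-u_*|\le c\}$. At a root, the two largest terms $|F_iz^i|$ are within a factor $D$ of each other. Hence $|z_j(u)|$ is always within a bounded factor of one of boundedly many numbers. By connectedness, it varies by a bounded factor on this ball. Cauchy's estimate then gives $|\nabla z_j|\le C|z_j|$ at $u_*$.

Put $P_j=P+z_ju_*$. Differentiating $F(P+z_j(u)u)=0$ gives $(dF(P_j)u_*)\nabla z_j=-z_j\,dF(P_j)$. Therefore $|dF(P_j)|\le C|dF(P_j)u_*|$. The polynomial $z\mapsto dF(P+zu_*)V(P)$ has degree less than $D$, so partial fractions give
\[
\frac{dF(P)V(P)}{F(P)}=-\sum_{j=1}^D\frac{dF(P_j)V(P)}{z_j\,dF(P_j)u_*}.
\]
If $|P_j|>8$, then $|z_j|\ge4$, and the $j$-th term is at most $Ca$ in modulus. Otherwise we may replace $V(P)$ in that term by $V(P)-V(P_j)$. This has norm at most $a|z_j|$, so the term is again at most $Ca$.
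\end{proof}

\end{document}
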